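\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{crly}[thm]{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sxc}{sxc}

\begin{document}
\title{On the Extension Complexity of the Mixing Set\\ with a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abdi and Fukasawa (2012) described the convex hull of the mixing set with a knapsack constraint through $\nu+1$ knapsack problems, where $\nu$ is the number of leading scenarios that fit in the knapsack. We determine how far this reduction can be improved, as measured by the size of linear extended formulations. For every $\nu\geq2$, the supremum of the ratio between the extension complexity of the hull and that of its knapsack polytope is exactly $\lfloor\nu/2\rfloor+1$. A ratio of order $\nu$ persists for knapsack polytopes of linear size. For $n$ scenarios and every $\nu\leq n/2$, we give a knapsack polytope with a formulation of size $O(n)$ whose mixing set needs size $\Omega(n\nu)$. If the continuous variable may err by a fraction $\delta\leq1$ of its range, the optimal size for this instance is $\Theta(n\min\{\nu,1/\delta\})$. We also obtain the tight worst-case bound $\Theta(n^{d+1})$ for a fixed number $d$ of rows over a linear-size knapsack polytope, and a linear versus quadratic separation for semidefinite formulations, up to polylogarithmic factors.
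\end{abstract}

\section{Introduction}

A chance constraint requires a system of inequalities with random data to hold with probability at least $1-\epsilon$. Suppose that only the right-hand side is random, and that it takes the values $\xi_1,\ldots,\xi_n\in\R^d_+$ with probabilities $\pi_1,\ldots,\pi_n$. With one binary variable per scenario, the constraint is modeled by
$$\cD:=\Big\{(y,z)\in\R^d_+\times\{0,1\}^n:\ \sum_{j\in[n]}\pi_jz_j\leq\epsilon,\ \ y\geq\xi_j(1-z_j)\ \ \forall j\in[n]\Big\},$$
where $[n]:=\{1,\ldots,n\}$. This set combines a knapsack constraint with mixing constraints \cite{GP}. We ask how much harder it is to describe than the knapsack alone.

Most of the paper concerns a single row. Take $h_1\geq\cdots\geq h_n\geq0$, $a\in\R^n_+$ and $p$ with $\max_ja_j\leq p<\sum_ja_j$. Let
\begin{align*}
\cP&:=\{z\in\{0,1\}^n:a^Tz\leq p\},\\
\cQ&:=\{(y,z)\in\R_+\times\cP:\ y\geq h_j(1-z_j)\ \ \forall j\in[n]\},
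\end{align*}
and let $\nu:=\max\{k:\sum_{j\leq k}a_j\leq p\}$, so that $1\leq\nu<n$. We call $a_j$ the \emph{weight} and $h_j$ the \emph{height} of item $j$. When we discuss $\cD$, we take $(a,p)=(\pi,\epsilon)$.

Increasingly general classes of facets of $\conv(\cQ)$ were found by Luedtke et al.\ \cite{LAN}, K\"u\c{c}\"ukyavuz \cite{Kuc}, Abdi and Fukasawa \cite{AF}, Zhao et al.\ \cite{ZHZ}, and Davarnia and Rahimian \cite{DR}. Abdi and Fukasawa also characterized all valid inequalities that involve $y$, by means of $\nu+1$ knapsack problems. Applying Balas' theorem \cite{Bal} to these problems gives a formulation of $\conv(\cQ)$ with $\nu+1$ copies of a formulation of $\conv(\cP)$. Related disjunctive formulations appear in \cite{Kuc,DR}.

To measure whether the copies are needed, we use the \emph{extension complexity} $\xc(S)$ of a set $S$. This is the least number of inequalities in a linear system whose solution set has $\conv(S)$ as an affine image; equations are not counted. Since $\cQ$ projects onto $\cP$, the superpolynomial lower bounds for knapsack polytopes \cite{PV,AT} apply to $\cQ$, but they say nothing about the ratio $\xc(\cQ)/\xc(\cP)$. Conforti et al.\ \cite{CDF} proved that Balas' formulation is optimal in a different sense, namely in the order of its number of additional variables, for a particular pair of polytopes. We know of no earlier lower bound on $\xc(\cQ)/\xc(\cP)$ that grows with $\nu$.\\

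\noindent Outline of Our Work

\noindent In Sect.~\ref{upper}, we show that $\lfloor\nu/2\rfloor+1$ knapsack problems suffice. Sect.~\ref{linked} introduces the knapsack constraints used in all our examples. In Sect.~\ref{exact}, we prove that $\lfloor\nu/2\rfloor+1$ is the supremum of $\xc(\cQ)/\xc(\cP)$ for every $\nu\geq2$. In Sect.~\ref{linear}, we give instances with $\xc(\cP)=O(n)$ and $\xc(\cQ)=\Omega(n\nu)$ for all $\nu\leq n/2$, together with tight bounds for approximation in $y$ and for a fixed number of rows. Sect.~\ref{sdp} treats semidefinite formulations.

\section{A Shorter Description of the Coefficient Polyhedron}\label{upper}

We use three standard facts throughout.
\begin{enumerate}
\item[(F1)] Taking an affine image of a polyhedron, or intersecting it with an affine subspace, does not increase $\xc$. A nonempty proper face has strictly smaller $\xc$, because some inequality of the formulation becomes an equation.
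\item[(F2)] For polytopes $P_1,\ldots,P_m$, we have $\xc(\bigcup_iP_i)\leq\sum_i\max\{\xc(P_i),1\}$ (\cite{Bal}; see \cite{Wel} for this form).
\item[(F3)] Take finitely many points of a polyhedron $\cR$ and finitely many affine functions that are nonnegative on $\cR$. The matrix of their values has nonnegative rank at most $\xc(\cR)+1$, and at most $\xc(\cR)$ if $\cR$ is a polytope of positive dimension \cite{Yan,BFPS}.
\end{enumerate}
Here the nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

The \emph{coefficient polyhedron} $\cG$ consists of all $(\alpha,\beta)$ for which $y+\alpha^Tz\geq\beta$ is valid for $\cQ$. For $0\leq k\leq\nu$, let
$$F_k:=\{z\in\cP:z_1=\cdots=z_k=1\},\qquad f_k(\alpha):=\min_{z\in F_k}\sum_{j>k}\alpha_jz_j.$$

\begin{thm}[\cite{AF}]
$(\alpha,\beta)\in\cG$ if and only if $\sum_{j\leq k}\alpha_j+f_k(\alpha)+h_{k+1}\geq\beta$ for all $0\leq k\leq\nu$.
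\end{thm}

These conditions can be merged in pairs. Put $h_{n+1}:=0$, and let $e_j$ denote the $j$-th unit vector.

\begin{thm}\label{pairing}
$(\alpha,\beta)\in\cG$ if and only if, for all even $k$ with $0\leq k\leq\nu$,
$$\sum_{j\leq k}\alpha_j+f_k\big(\alpha-(h_{k+1}-h_{k+2})e_{k+1}\big)+h_{k+1}\geq\beta.$$
\end{thm}

\begin{proof}
Let $\lambda_k(z):=h_{k+1}-(h_{k+1}-h_{k+2})z_{k+1}$. Suppose that $z\in\cP$ begins with exactly $\kappa$ ones. Then $\kappa\leq\nu$, and the least $y$ with $(y,z)\in\cQ$ is $h_{\kappa+1}$. We have $z\in F_k$ exactly when $k\leq\kappa$. In that case $\lambda_k(z)\geq h_{\kappa+1}$, with equality for $k=2\lfloor\kappa/2\rfloor$. Hence
\begin{equation}\label{union}
\cQ=\bigcup_{k\leq\nu,\ k\text{ even}}\{(\lambda_k(z),z):z\in F_k\}\ +\ \R_+(1,0).
\end{equation}
Now minimize $y+\alpha^Tz$ over each set in the union.
\end{proof}

For $\delta\geq0$, call a polyhedron $\cR$ a \emph{$\delta$-relaxation} of $\cQ$ if
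$$\conv(\cQ)\subseteq\cR\qquad\text{and}\qquad\cR+\big(\delta(h_1-h_{\nu+1}),0\big)\subseteq\conv(\cQ).$$
Such a relaxation is exact in $z$, and underestimates $y$ by at most $\delta$ times the length of its relevant range $[h_{\nu+1},h_1]$. Let $\xc_\delta(\cQ)$ be the least extension complexity of a $\delta$-relaxation. Thus $\xc_0(\cQ)=\xc(\cQ)$ and $\xc_\delta(\cQ)\geq\xc(\cP)\geq2$.

\begin{crly}\label{bounds}
The following hold.
\begin{enumerate}
\item[(i)] $\xc(\cQ)\leq(\lfloor\nu/2\rfloor+1)\xc(\cP)+1$, and the last term can be dropped if $\nu\geq2$.
\item[(ii)] $\xc_\delta(\cQ)\leq\lceil1/\delta\rceil\xc(\cP)+1$ for $\delta>0$.
\item[(iii)] $\xc(\cD)\leq n^d\xc(\cP)+d$.
\end{enumerate}
\end{crly}

\begin{proof}
(i) Apply (F1) and (F2) to (\ref{union}), with one more inequality for the ray. If $\nu\geq2$, then $\conv(F_2)$ is a proper face of $\conv(\cP)$, which saves one inequality.

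(ii) Let $m:=\lceil1/\delta\rceil$ and $\tau_i:=h_{\nu+1}+i(h_1-h_{\nu+1})/m$. The set $E_i:=\{z:(\tau_i,z)\in\cQ\}$ is obtained from $\cP$ by fixing some variables to one, so it spans a face. The convex hull of $\bigcup_{i=1}^m(\{\tau_{i-1}\}\times E_i)+\R_+(1,0)$ is a $\delta$-relaxation, and (F2) applies.

(iii) Every $(y,z)\in\cD$ satisfies $y\geq\tau$ for some $(\tau,z)\in\cD$ with $\tau_i\in\{\xi_{1i},\ldots,\xi_{ni}\}$ for all $i$. There are at most $n^d$ such $\tau$, and each determines a face of $\conv(\cP)$. The $d$ rays cost $d$ inequalities.
\end{proof}

We will see that the factor in (i) is best possible, and that (ii) and, for fixed $d$, (iii) are best possible up to constant factors.

\section{Knapsack Constraints from Linked Systems}\label{linked}

Writing equations in the digits of the weights is a standard way to place a given polytope on a face of a knapsack polytope \cite{PV,AT}. Here we must also keep the \emph{whole} knapsack polytope simple. We work with the complemented variables $x:=\one-z$.

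A \emph{linked system} consists of a set $I$ of $N$ items, partitioned into nonempty \emph{classes} $I_1,\ldots,I_r$ with $|I_1|\geq3$, and a list of $L\geq1$ \emph{links}. Link $t$ joins two different classes. It is given by a map $\varphi_t$ on the first and a map $\psi_t$ on the second, both with values in $\{0,\ldots,N\}$. We regard the links as edges of a multigraph on the classes. Define
$$g_s(x):=\sum_{j\in I_s}x_j-1\quad(s\in[r]),\qquad g_{r+t}(x):=\sum_j\varphi_t(j)x_j-\sum_j\psi_t(j)x_j\quad(t\in[L]).$$
A vector $x\in\{0,1\}^I$ is a \emph{transversal} if it selects exactly one item from each class. It is \emph{consistent} if all $g_s(x)$ vanish. Let
$$g:=\sum_{s=1}^{r+L}(N^2+1)^{r+L-s}g_s,$$
and define $a$ and $p$ by the identity $g(\one-z)=p-a^Tz$.

On binary vectors, each $g_s$ is an integer of absolute value at most $N^2$. Therefore
\begin{equation}\label{lex}
g(x)\text{ has the sign of the first nonzero term of }g_1(x),\ldots,g_{r+L}(x).
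\end{equation}
In particular, a binary $z$ satisfies $a^Tz=p$ exactly when $x$ is consistent. The same reasoning, applied to the coefficients of $x_j$, shows that $a_j$ is a positive integer. Since $g(0)<0<g(\one-e_j)$, we also have $a_j\leq p<\sum_ia_i$. Let $\cP$ be the knapsack set of $(a,p)$, and let
$$X^*:=\{x\in\{0,1\}^I:g_1(x)=\cdots=g_{r+L-1}(x)=0,\ g_{r+L}(x)\geq0\}.$$

\begin{lma}\label{forest}
If the first $L-1$ links form a forest, then $\xc(\cP)\leq\xc(X^*)+3(r+L)N$. If all the links form a forest, then $\xc(\cP)\leq3(r+L)N$.
\end{lma}

\begin{proof}
For $s<r+L$, let $X_s$ be the set of binary $x$ with $g_1(x)=\cdots=g_{s-1}(x)=0$ and $g_s(x)\geq1$. Put $X_{r+L}:=X^*$. By (\ref{lex}), $\one-\cP=\bigcup_sX_s$. By (F2), it suffices to show that $\xc(X_s)\leq2N+1$ whenever $s\leq r$ or the first $s-r$ links form a forest.

For $s\leq r$, the constraints defining $X_s$ are cardinality constraints on disjoint sets. Together with $0\leq x\leq\one$, they describe $\conv(X_s)$.

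Now let $s=r+t$. Put $\sigma:=1$ if $t<L$, and $\sigma:=0$ if $t=L$. Impose $x\geq0$ and $g_1(x)=\cdots=g_r(x)=0$, so that $x$ is a probability distribution on each class. For each $t'<t$, impose the linear equations saying that $\varphi_{t'}$ and $\psi_{t'}$ have the same distribution. Finally, impose
$${\bf P}(\psi_t\geq\theta)\leq{\bf P}(\varphi_t\geq\theta+\sigma)\qquad(\theta=0,\ldots,N).$$
This system is valid for $X_s$ and has $2N+1$ inequalities.

Let $x$ be a solution. For $t'<t$, the distributions on the two classes of link $t'$ can be coupled so that $\varphi_{t'}=\psi_{t'}$. By matching quantiles, those of link $t$ can be coupled so that $\varphi_t\geq\psi_t+\sigma$. Root each tree of the forest and draw an item from the root class according to $x$. Then draw an item from every other class, conditionally on the item of its parent, according to the coupling. The result is a random element of $X_s$ with expectation $x$. Hence $x\in\conv(X_s)$.
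\end{proof}

The next lemma lets us prescribe $n$ and $\nu$.

\begin{lma}\label{pad}
Let $\cQ$ be given by a linked system and by heights that vanish on $I_1$. Suppose that at most $\nu$ heights are positive, where $\nu\geq1$, and let $n\geq N+\nu+1$. By adding items of height zero, one obtains an instance $\cP',\cQ'$ with positive weights, parameters $n$ and $\nu$, and $h_{\nu+1}=0$, such that
\begin{enumerate}
\item[(i)] $\xc(\cP')\leq\xc(\cP)+2n$, and
\item[(ii)] $\conv(\cQ)$ is the face of $\conv(\cQ')$ on which the new variables $z_j$ vanish.
\end{enumerate}
\end{lma}

\begin{proof}
Let $m:=n-N-1\geq\nu$, and raise the capacity to $p':=p+m/(m+1)$. Add $m$ light items of weight $1/(m+1)$ and one heavy item of weight $p'$. Since $a$ and $p$ are integral, $\cP'$ consists of $\cP\times\{0,1\}^m\times\{0\}$ and the unit vector of the heavy item. This gives (i) and (ii).

The items of positive height lie outside $I_1$, so by (\ref{lex}) their total weight is at most $p$. List them first, by decreasing height. Fill up the first $\nu$ positions with light items, and put the heavy item next. Then the first $\nu$ items fit and the first $\nu+1$ do not.
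\end{proof}

All our examples have positive weights. After division by the total weight, they are therefore instances of $\cD$.

\section{The Exact Worst-Case Ratio}\label{exact}

\begin{thm}\label{ratio}
Let $\nu\geq2$ and $K:=\lfloor\nu/2\rfloor+1$. For every integer $U\geq2$, there is an instance with this value of $\nu$ and with $n\leq5K^2U^2$ such that
$$\frac{\xc(\cQ)}{\xc(\cP)}\geq K\cdot\frac{U}{U+135}.$$
Consequently, the supremum of $\xc(\cQ)/\xc(\cP)$ over all instances with this value of $\nu$ is $\lfloor\nu/2\rfloor+1$.
\end{thm}

To get the exact factor, we need a polytope whose extension complexity is known exactly. Let $T_q$ be the convex hull of the edge-incidence vectors of the triangles in the complete tripartite graph with $q$ nodes in each part.

\begin{lma}\label{triangle}
$\xc(T_q)=q^3$ for all $q\geq2$.
\end{lma}

\begin{proof}
The upper bound holds because $T_q$ has $q^3$ vertices. For the lower bound, color the nodes with two colors. Every triangle has either one or three monochromatic edges. Hence the sum of the variables of the monochromatic edges is at least one on $T_q$, and the slack is positive exactly at the monochromatic triangles. By (F3), the set of pairs (triangle, coloring that makes it monochromatic) is a union of at most $\xc(T_q)$ product sets. Give each pair mass $2^{-3q}$, so that the total mass is $q^3/4$.

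Consider one product set, and let $\mathcal{T}\neq\emptyset$ be its set of triangles. Let the union of these triangles have $c$ connected components, with $v_1,\ldots,v_c\geq3$ nodes. If the $i$-th component has $n_1,n_2,n_3$ nodes in the three parts, then it contains at most $n_1n_2n_3\leq2^{v_i-3}$ triangles. Every coloring in the product set is constant on each component. So the mass of the product set is at most
$$\sum_{i=1}^c2^{v_i-3}\prod_{j=1}^c2^{1-v_j}\leq c\,4^{-c}\leq\frac14.$$
At least $q^3$ product sets are therefore needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ratio}]
Let $q:=KU$. With $k\in\{0,\ldots,K-1\}$, $u\in[U]$ and $v,w\in[q]$, take five disjoint classes
$$I_1=\{(v,w)\},\quad I_2=\{(k,u,v)\},\quad I_3=\{(k,u,w)\},\quad I_4=\{k\},\quad I_5=\{k\},$$
in which the coordinates run through all their values. Then $N=3q^2+2K\leq4q^2$. The five links compare, in this order, $v$ in $I_1$ and $I_2$; $w$ in $I_1$ and $I_3$; $k$ in $I_2$ and $I_4$; $k$ in $I_3$ and $I_5$; and $u$ in $I_2$ and $I_3$. The first four form a path. Item $k$ of $I_4$ or $I_5$ has height $k$, and all other items have height zero. Thus $2(K-1)\leq\nu$ heights are positive.

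We first bound $\xc(X^*)$. Write $x^s$ for the restriction of $x$ to $I_s$. Introduce a probability distribution $\mu$ on the triples $(u,v,w)$, and impose $x\geq0$ together with
\begin{gather*}
x^1(v,w)=\sum_u\mu(u,v,w),\qquad\sum_kx^2(k,u,v)=\sum_w\mu(u,v,w),\\
\sum_k\sum_{u\geq\theta}x^3(k,u,w)\leq\sum_v\sum_{u\geq\theta}\mu(u,v,w)\qquad(w\in[q],\ \theta\in[U]),
\end{gather*}
with equality for $\theta=1$. Require also that $x^4$ and $x^5$ be the $k$-marginals of $x^2$ and $x^3$, respectively. Each point of $X^*$ satisfies this system, with $\mu$ concentrated on the triple given by its items in $I_1$ and $I_2$.

Conversely, take a solution. Draw $(u,v,w)$ from $\mu$ and select $(v,w)\in I_1$. By matching quantiles conditionally on $w$, draw $u'\leq u$ so that $(u',w)$ is distributed as the corresponding marginal of $x^3$. Draw an item from $x^2$ conditionally on $(u,v)$, and one from $x^3$ conditionally on $(u',w)$. Their first coordinates determine the items of $I_4$ and $I_5$. This is a random element of $X^*$ with expectation $x$. Hence
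$$\xc(X^*)\leq Uq^2+N+Uq\leq(U+5)q^2,$$
and Lemma~\ref{forest} gives $\xc(\cP)\leq(U+125)q^2$.

Next consider the face $a^Tz=p$ of $\conv(\cQ)$. At the points of $\cQ$ on this face, $x$ is consistent. If it selects $k\in I_4$ and $k'\in I_5$, then
$$2y\geq k+k'=\sum_jh_jx_j,$$
with equality exactly when $y=k=k'$. This equality defines a smaller face, whose vertices correspond to the triples $((k,u),v,w)$. The pair $(k,u)$ takes $q$ values, so the projection of that face to $(x^1,x^2,x^3)$ is $T_q$. By Lemma~\ref{triangle}, $\xc(\cQ)\geq q^3=KUq^2$.

Finally, apply Lemma~\ref{pad} with $n=N+\nu+1\leq5q^2$. We get $\xc(\cP')\leq(U+135)q^2$ and $\xc(\cQ')\geq KUq^2$. The value of the supremum follows by letting $U\to\infty$ and using Corollary~\ref{bounds}(i).
\end{proof}

\section{Knapsack Polytopes of Linear Size}\label{linear}

The examples of Sect.~\ref{exact} have $\nu=O(\sqrt n)$, and the lower bound proved for them is of order $n^{3/2}$. We now reach order $n^2$, with a knapsack polytope whose extension complexity has the least order possible in dimension $n$. We use the convention $1/0=\infty$.

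\begin{thm}\label{main}
There are constants $c,C>0$ with the following property. For all integers $n,\nu$ with $1\leq\nu\leq n/2$, there is an instance with these parameters such that $\xc(\cP)\leq Cn$ and
$$\xc_\delta(\cQ)\geq c\,n\min\{\nu,1/\delta\}\qquad\text{for all }\delta\geq0.$$
Its data are integers bounded by a fixed polynomial in $n$.
\end{thm}

By Corollary~\ref{bounds}, this one instance has $\xc_\delta(\cQ)=\Theta(n\min\{\nu,1/\delta\})$ for all $0\leq\delta\leq1$. So rounding the heights and taking one copy of the knapsack polytope per rounded height is optimal in the worst case, up to a constant factor, at every such accuracy.

The construction adapts an idea of Saha, Vassilevska Williams, Xu and Ye \cite{SVXY}. In their conditional time lower bound for partially dynamic shortest paths, the time of an update encodes two nodes of a $4$-clique. Here the value of $y$ plays that role, and the resulting bound is unconditional.

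In Sect.~\ref{conseq}, we give a consequence for separation and state the version for several rows. The proofs of the two theorems are in Sect.~\ref{proofs}.

\subsection{Separation, and several rows}\label{conseq}

Abdi and Fukasawa separate over $\conv(\cQ)$ by solving a linear program over $\cG$. Auxiliary variables cannot make this program small.

\begin{crly}
The instances of Theorem~\ref{main} satisfy $\xc(\cG)\geq(c\nu-C)n-1$.
\end{crly}

\begin{proof}
We use Martin's duality argument \cite{Mar}. A point $(y,z)$ lies in $\conv(\cQ)$ if and only if $z\in\conv(\cP)$ and $y+\min\{\alpha^Tz-\beta:(\alpha,\beta)\in\cG\}\geq0$ \cite[Theorem 3]{AF}. Write this minimum over a smallest formulation of $\cG$ and dualize it. The second condition becomes a linear system in $(y,z)$ and the multipliers, with $\xc(\cG)$ sign constraints and one further inequality. Hence $\xc(\cQ)\leq\xc(\cP)+\xc(\cG)+1$.
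\end{proof}

Each additional row can cost another factor of order $n$, which matches Corollary~\ref{bounds}(iii).

\begin{thm}\label{rows}
Fix $d\geq1$. For infinitely many $n$, there is an instance of $\cD$ with $\xc(\cP)=O(n)$ and $\xc(\cD)=\Omega(n^{d+1})$, where the constants depend only on $d$.
\end{thm}

\subsection{Proofs of Theorems \ref{main} and \ref{rows}}\label{proofs}

We begin with a bound for the shifted unique disjointness matrix of \cite{FMPTW,BFPS}, restricted to rows indexed by sets of a fixed size. Without the shift, such a bound follows from the counting argument of Kaibel and Weltge \cite{KW}. To allow a constant shift while losing only a constant factor, we combine the hyperplane separation bound (see \cite{Rot}) with a decomposition into sunflowers, a tool familiar from monotone circuit lower bounds \cite{Raz}.

\begin{lma}\label{rank}
For every integer $\rho\geq2$ there is $c_\rho>0$ such that, for every family $\Omega$ of $\rho$-element subsets of a finite set $E$, the matrix
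$$M(\omega,Z):=(|\omega\cap Z|-1)^2+\frac1{4\rho}\qquad(\omega\in\Omega,\ Z\subseteq E)$$
has nonnegative rank at least $c_\rho|\Omega|$.
\end{lma}

\begin{proof}
Let $Z$ be a uniformly random subset of $E$. Let $W(\omega,Z)$ be $1$ if $\omega\cap Z=\emptyset$, be $-2$ if $|\omega\cap Z|=1$, and be $0$ otherwise. For $S\subseteq\Omega$, put
$$b(S):={\bf E}\max\Big\{0,\sum_{\omega\in S}W(\omega,Z)\Big\}.$$
We claim that $b(S)\leq C_\rho$, where $C_\rho$ depends only on $\rho$.

Suppose first that $S$ is a sunflower with $t$ members. That is, its members consist of a common core and pairwise disjoint petals of some size $\ell\geq1$; for $t=1$ we take the core to be empty. If $Z$ meets the core, no term of the sum is positive. Conditionally on $Z$ missing the core, the terms are independent, lie in $[-2,1]$, and have mean $(1-2\ell)2^{-\ell}\leq-2^{-\rho}$. By Hoeffding's inequality, the sum is positive with probability at most $\exp(-\gamma t)$, where $\gamma:=\frac29\,4^{-\rho}$. Thus $b(S)\leq t\exp(-\gamma t)$.

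Now let $S$ be arbitrary. Any family of more than $\rho!(t-1)^\rho$ sets of size $\rho$ contains a sunflower with $t$ members \cite{ER}. So, while $m\geq1$ members of $S$ remain, we can remove a sunflower with $t=\lceil(m/\rho!)^{1/\rho}\rceil$ members. Number these members $m,m-1,\ldots,m-t+1$, and charge $\exp(-\gamma t)$ to each. Member $i$ is charged at most $\exp(-\gamma(i/\rho!)^{1/\rho})$. Since $b$ is subadditive over disjoint unions,
$$b(S)\leq C_\rho:=\sum_{i\geq1}\exp\big(-\gamma(i/\rho!)^{1/\rho}\big)<\infty,$$
which proves the claim.

For a matrix $A$, let $\langle W,A\rangle:=\sum_\omega{\bf E}[W(\omega,Z)A(\omega,Z)]$. Then
$$\langle W,M\rangle=|\Omega|\,2^{-\rho}\Big(1+\frac1{4\rho}-\frac{2\rho}{4\rho}\Big)\geq2^{-\rho-1}|\Omega|.$$
The entries of $M$ are at most $\rho^2$. So each term in a nonnegative rank-one decomposition of $M$ has the form $\rho^2uv^T$, where the entries of $u$ and $v$ lie in $[0,1]$. By bilinearity, the maximum of $\langle W,uv^T\rangle$ is attained at binary $u$ and $v$. There it is at most $b(S)\leq C_\rho$, where $S$ is the support of $u$. Hence there are at least $2^{-\rho-1}|\Omega|/(\rho^2C_\rho)$ terms.
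\end{proof}

We now describe the construction. Take integers $d\geq1$, $q\geq2$ and $1\leq K\leq q^2$. Consider the $\rho:=2d+2$ symbols
$$s_1,t_1,\ \ldots,\ s_d,t_d,\ v,w,$$
each with values in $\{0,\ldots,q-1\}$. We read $s_i$ and $t_i$ as the two digits of the \emph{level} $qs_i+t_i$ of row $i$. The linked system has two kinds of classes.
\begin{enumerate}
\item[(i)] For each unordered pair $e$ of symbols, there is a \emph{pair class} $I_e$. Its $q^2$ items are the assignments of values to the two symbols. We take $I_1:=I_{\{v,w\}}$. Every other pair class that involves $v$ or $w$ is linked to $I_1$, and the link compares the values of the common symbol.
\item[(ii)] For each $i\in[d]$, each symbol $o\in\{s_i,t_i\}$ and each pair $e\ni o$, there is a \emph{level class of row $i$}, with items $0,\ldots,K-1$. It is linked only to $I_e$. The link compares the digit $o$ of the level with the value of $o$ in $I_e$.
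\end{enumerate}
Each row has $m:=2(\rho-1)$ level classes. The links in (i) form a star and the level classes are leaves, so all the links form a forest. For fixed $d$, we have $N=\Theta(q^2)$, and Lemma~\ref{forest} gives $\xc(\cP)=O(q^2)$.

Set $\xi_{ji}:=k$ if $j$ is item $k$ of a level class of row $i$, and $\xi_{ji}:=0$ otherwise. Let $\cD$ be the resulting set. The knapsack constraint does not force the level classes of a row to agree. That is done by the variable $y_i$.

\begin{lma}\label{key}
Let $\Delta\geq1$ be an integer, and let $0\leq\theta\leq\Delta/(4\rho md^2)$. If a polyhedron $\cR$ satisfies $\conv(\cD)\subseteq\cR$ and $\cR+(\theta\one,0)\subseteq\conv(\cD)$, then
$$\xc(\cR)+1\geq c_\rho\,q^2(K/\Delta)^d.$$
\end{lma}

\begin{proof}
Let $E$ be the set of all pairs (symbol, value). An item of a pair class is then a $2$-element subset of $E$, and an assignment of values to all symbols is a $\rho$-element subset. Let $\Omega$ be the set of assignments whose $d$ levels are all multiples of $\Delta$ and less than $K$. Then $|\Omega|=q^2\lceil K/\Delta\rceil^d$. Each $\omega\in\Omega$ determines a consistent transversal $x^\omega$, which selects the restrictions of $\omega$ in the pair classes and its levels in the level classes. If $y^\omega$ is the vector of these levels, then $(y^\omega,\one-x^\omega)\in\cD$.

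Let $H$ be the affine subspace defined by $a^Tz=p$ and by $x_j=0$ for all items $j$ of level classes that are not multiples of $\Delta$. These equations are valid inequalities set to equality, so $\conv(\cD)\cap H=\conv(\cD\cap H)$. The points $(y^\omega,\one-x^\omega)$ lie in $H$. Define
$$\Gamma(y,x):=\sum_{i=1}^d\Big(my_i-\sum_j\xi_{ji}x_j\Big),$$
and note that $\Gamma(y^\omega,x^\omega)=0$.

Take a point of $\cD\cap H$, so that $x$ is consistent. Then $\Gamma$ is a sum of nonnegative terms $y_i-k$, one for each level class, where $i$ is its row and $k$ its selected level. If two level classes of one row select different levels, then $\Gamma\geq\Delta$. Otherwise the selected levels and the item of $I_1$ define an assignment $\omega\in\Omega$, and the links force $x=x^\omega$.

For $Z\subseteq E$, define the affine function
$$\sigma_Z(x):=1+\sum_e\sum_{j\in I_e}\left(2\binom{|j\cap Z|}{2}-\frac{|j\cap Z|}{\rho-1}\right)x_j.$$
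Each symbol lies in $\rho-1$ pairs. So, with $\ell:=|\omega\cap Z|$,
$$\sigma_Z(x^\omega)=1+2\binom\ell2-\ell=(\ell-1)^2.$$
Every coefficient of $\sigma_Z$ is at least $-1/(\rho-1)$. Hence every transversal satisfies $\sigma_Z(x)\geq1-\binom\rho2/(\rho-1)=-d$. In both cases of the previous paragraph, we obtain
$$\sigma_Z(x)+\frac d\Delta\,\Gamma(y,x)\geq0.$$
This inequality is therefore valid for $\conv(\cD)\cap H$.

Adding $\theta\one$ to $y$ maps $\cR\cap H$ into $\conv(\cD)\cap H$, and it raises the left-hand side by $md^2\theta/\Delta\leq1/(4\rho)$. Thus the function $\sigma_Z+\frac d\Delta\Gamma+\frac1{4\rho}$ is nonnegative on $\cR\cap H$. Its value at $(y^\omega,x^\omega)$ is $M(\omega,Z)$. The result follows from (F1), (F3) and Lemma~\ref{rank}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $n<100$, the instance $a=\one$, $p=\nu$, $h=0$ will do, provided that $c$ is small enough and $C\geq3$. So let $n\geq100$, and use the construction with
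$$d:=1,\qquad q:=\lfloor\sqrt n/5\rfloor,\qquad K:=\lceil\nu/50\rceil.$$
Then $q\geq2$ and $n/100\leq q^2\leq n/25$, so $K\leq\lceil n/100\rceil\leq q^2$. There are six pair classes, six level classes and ten links. Hence $N\leq12q^2\leq n/2-1$, and $6(K-1)\leq\nu$ heights are positive.

Lemmas~\ref{forest} and~\ref{pad} give an instance $\cP',\cQ'$ with parameters $n$ and $\nu$, with $\xc(\cP')=O(n)$ and $h_1-h_{\nu+1}=K-1$. After multiplication of the knapsack constraint by $n-N$, its data are polynomially bounded integers.

Take any $\delta$-relaxation of $\cQ'$, and set the variables of the added items to zero. By Lemma~\ref{pad}(ii), the resulting polyhedron $\cR$ satisfies the two inclusions of Lemma~\ref{key} with $\theta=\delta K$. Here $4\rho md^2=96$, so we may take
$$\Delta:=\max\{1,\lceil96\delta K\rceil\}\leq\max\{1,192\delta K\}.$$
Then $K/\Delta\geq\min\{\nu,1/\delta\}/192$, and therefore
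$$2\xc_\delta(\cQ')\geq\xc_\delta(\cQ')+1\geq c_4\cdot\frac n{100}\cdot\frac{\min\{\nu,1/\delta\}}{192}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{rows}]
Use the construction with $K=q^2$, so that $n=N=\Theta(q^2)$ and $\xc(\cP)=O(n)$. Lemma~\ref{key} with $\Delta=1$, $\theta=0$ and $\cR=\conv(\cD)$ gives $\xc(\cD)+1\geq c_\rho q^{2d+2}$.
\end{proof}

\section{Semidefinite Formulations of $\conv(\cQ)$}\label{sdp}

Let $\sxc(S)$ be the least $s$ such that $\conv(S)$ is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. Up to logarithmic factors, the gap between linear and quadratic size occurs for this measure too.

\begin{thm}\label{psd}
For infinitely many $n$, there is an instance with $\sxc(\cP)=O(n\log^{13}n)$ and $\sxc(\cQ)=\Omega(n^2/\log^{26}n)$.
\end{thm}

We use the following known results. For a polytope of positive dimension, $\sxc$ equals the positive semidefinite rank of the slack matrix, with or without redundant inequalities \cite{GPT,FMPTW}. This rank is additive over the blocks of a block-diagonal matrix \cite{FGPRT}. The correlation polytope $\conv\{bb^T:b\in\{0,1\}^m\}$ has $\sxc$ at least $2^{\Omega(m^{2/13})}$ \cite{LRS}. Also, Balas' homogenization gives $\sxc(\bigcup_iP_i)\leq\sum_i(\sxc(P_i)+1)$ for polytopes $P_i$.

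\begin{proof}
Let $m\geq3$, $K\geq1$ and $r:=\binom m2$. For each pair $e\subseteq[m]$, take a class $\{0,1\}^e\times\{0,\ldots,K-1\}$, and let the last coordinate of an item be its height. Whenever two pairs share an element, link their classes by comparing the bits of that element. We have $n=N=4rK$.

Let $Y_K$ be the set of transversals with $g(x)\geq0$. The consistent transversals span a face of $\conv(Y_1)$ that projects onto the correlation polytope. Choose $K:=\sxc(Y_1)$. Then $n\geq K\geq2^{\Omega(m^{2/13})}$, so $r=O(\log^{13}n)$.

Let $\bar x$ be obtained from $x$ by summing over the last coordinate. The links ignore that coordinate. So by (\ref{lex}), a transversal $x$ lies in $Y_K$ exactly when $\bar x\in Y_1$. Drawing the heights independently, conditionally on the selected bits, shows that
$$\conv(Y_K)=\{x\geq0:\bar x\in\conv(Y_1)\}.$$
Hence $\sxc(Y_K)\leq K+n$. The set $\one-\cP$ is the union of $Y_K$ and the sets $X_1,\ldots,X_r$ from the proof of Lemma~\ref{forest}, each of which needs at most $2n+1$ linear inequalities. Thus $\sxc(\cP)=O(rn)$.

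By (\ref{lex}), imposing $g_1=0,\ldots,g_r=0$ in this order defines a chain of faces of $\conv(\cQ)$. On the last one, $ry\geq\sum_jh_jx_j$ is valid. Equality defines a polytope whose vertices correspond to the elements of $Y_K$ in which all selected items have the same height. These form $K$ copies of $Y_1$, supported on disjoint sets of $x$-variables.

Using the equation $g_1=0$, write the facet inequalities of $\conv(Y_1)$ without constant terms. Applied to the variables of one copy, such an inequality has its usual slack on that copy and slack zero on all others. We obtain a block-diagonal submatrix of a slack matrix, with $K$ blocks of positive semidefinite rank $K$ each. Hence $\sxc(\cQ)\geq K^2=n^2/(16r^2)$.
\end{proof}

\section{Conclusion}

The $\nu+1$ knapsack problems in the characterization of Abdi and Fukasawa can be reduced to $\lfloor\nu/2\rfloor+1$. For linear extended formulations and $\nu\geq2$, no smaller factor is valid for all instances. A factor of order $\nu$ can be necessary even when the knapsack polytope has a formulation of linear size.

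Several questions remain. Our examples approach the exact factor only when $\nu=o(\sqrt n)$; for larger $\nu\leq n/2$ we determine its order, and the constant coming from Lemma~\ref{rank} is very small. We do not know whether $\xc(\cQ)$ can be quadratic when $\conv(\cP)$ has $O(n)$ facets in its original space, or whether the logarithms in Theorem~\ref{psd} can be removed.

\end{document}
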